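# A Short Convergence Proof for the Barzilai–Borwein-Like Iterative Half Thresholding Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Wu, Sun and Li proved that every accumulation point of their Barzilai–Borwein-like iterative half thresholding algorithm is a first-order stationary point of the $L_{1/2}$ regularized problem, provided that the smooth term is bounded below and has a Lipschitz continuous gradient. We give a simpler proof under the same assumptions. The difficulty is to show that the steps vanish although the line search is nonmonotone. We pass to the limit in a block of consecutive iterates and look at the first limit point at which the objective is largest. This replaces the usual induction on shifted subsequences and requires no estimate beyond the acceptance test. We also give short proofs of their second-order condition for local minimality (for a twice continuously differentiable smooth term), their sparsity bound and their $O(\varepsilon^{-2})$ complexity bound.

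**Keywords** $L_{1/2}$ regularization · Half thresholding · Nonmonotone line search · Proximal gradient method

**Mathematics Subject Classification** 90C26 · 65K05

## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in R^n} F(x)\triangleq f(x)+\rho\|x\|_{1/2}^{1/2},\qquad \|x\|_{1/2}^{1/2}=\sum_{i=1}^n|x_i|^{1/2}, \tag{1.1}$$

with $\rho>0$. Throughout, $\|\cdot\|$ is the Euclidean norm, and $f$ is differentiable and satisfies

$$f(x)\ge L_{\rm low},\qquad \|\nabla f(x)-\nabla f(y)\|\le L_f\|x-y\|,\qquad \forall x,y\in R^n, \tag{1.2}$$

for some constants $L_{\rm low}$ and $L_f>0$.

Xu et al. [13] solved the proximal subproblem of (1.1) in closed form by half thresholding. Wu, Sun and Li [12] combined this formula with the Barzilai–Borwein steplength [1] and the nonmonotone line search of Grippo, Lampariello and Lucidi [4]. The iterates of the resulting algorithm, called BBIHTA, satisfy

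$$F(x^{k+1})+\gamma\|x^{k+1}-x^k\|^2\le R_k\triangleq\max_{0\le j\le\min(k,M)}F(x^{k-j}), \tag{1.3}$$

where $\gamma>0$ and the integer $M\ge0$ are fixed. The main theorem of [12], Theorem 3.1 there, states that under (1.2) the algorithm either stops at a first-order stationary point or has only such points as accumulation points.

The heart of the matter is the limit $x^{k+1}-x^k\to0$. For $M=0$ it follows by summing (1.3), but for $M>0$ the sum does not telescope. The proof in [12] follows [4]. It selects an index $l(k)$ attaining $R_k$, proves two limits along each shifted sequence $l(k)-j$ by a joint induction using uniform continuity, and then transfers them to the whole sequence. Versions of this induction appear in Wright et al. [11] and Kanzow and Mehlitz [6]. It is also used in recent work allowing discontinuous objectives; see Qian et al. [10, Proposition 1], Liu et al. [8, Lemma 3.7] and Jia and Wang [5, Proposition 4.1]. It can be avoided by replacing the maximum in (1.3) with an average [3, 14], but that changes the algorithm.

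The shortest alternative we know comes from Jia and Wang [5, Proposition 5.1]. They combine the acceptance test with a second inequality, obtained from the descent lemma and the proximal subproblem, and compound the result over $M$ steps. This gives an estimate of the form

$$\|x^{k+1}-x^k\|^2\le c\,(R_k-R_{k+M+1}). \tag{1.4}$$

They derive (1.4) after the induction above and use it for a Kurdyka–Łojasiewicz analysis. Under (1.2), however, their argument does not need that induction, and so it gives another proof that the steps vanish.

Our proof needs neither the induction nor (1.4). Since $R_k$ converges, it becomes constant when we pass to the limit in $M+2$ consecutive iterates. The first of the last $M+1$ limit points to attain this constant must coincide with its predecessor, and this forces the first step of the block to be zero. The argument uses only (1.3), continuity of $F$ and boundedness of the iterates.

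Two earlier ideas lie behind it. Studying a limiting trajectory on which a monotone quantity is constant is the method of LaSalle's invariance principle [7]. The fact that the iterates freeze if $R_k$ is *exactly* constant from some index on appears in [10, Lemma 2(iii)] and [8, Lemma 3.8]. Our observation is that this degenerate case, applied to a limiting block, already settles the general case. We have not found this proof in the literature. The convergence results themselves are known.

Section 2 states the algorithm and its elementary properties. Section 3 proves the main theorem and the two properties of accumulation points given in [12]. Section 4 treats complexity, and Sect. 5 contains closing remarks.

## 2 Preliminaries and the Algorithm

Stationarity is measured in [12] by the mapping $\Psi$ with components

$$\Psi_i(x)=\operatorname{mid}\{a_i-\rho,\ x_i,\ a_i+\rho\},\qquad a_i=2|x_i|^{1/2}\nabla_if(x),$$

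where mid denotes the median. A point $x$ is *first-order stationary* if $\Psi(x)=0$.

Put $G_i(x)=a_i+\rho\operatorname{sgn}(x_i)$. If $x_i=0$, then $\Psi_i(x)=G_i(x)=0$. If $x_i>0$, then $\Psi_i(x)$ is the minimum of $G_i(x)$ and the positive number $\max\{x_i,a_i-\rho\}$. The case $x_i<0$ is symmetric. Hence

$$|\Psi_i(x)|\le|G_i(x)|, \tag{2.1}$$

and the two sides vanish together. In particular, $x$ is first-order stationary if and only if

$$\nabla_if(x)+\frac{\rho\operatorname{sgn}(x_i)}{2|x_i|^{1/2}}=0\qquad\text{whenever }x_i\ne0. \tag{2.2}$$

For $\lambda>0$, define the continuous and coercive function of $u$

$$Q_\lambda(u;x)=f(x)+\nabla f(x)^T(u-x)+\frac\lambda2\|u-x\|^2+\rho\|u\|_{1/2}^{1/2}.$$

**Algorithm 2.1** Fix $x^0\in R^n$, $0<\lambda_{\min}<\lambda_{\max}$, $1<\sigma_1<\sigma_2$, $\gamma>0$ and an integer $M\ge0$. For $k=0,1,\dots$, do the following.

Step 1. Stop if $\Psi(x^k)=0$. Otherwise pick $\lambda\in[\lambda_{\min},\lambda_{\max}]$.

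Step 2. Let $u$ be a global minimizer of $Q_\lambda(\cdot\,;x^k)$.

Step 3. If $F(u)+\gamma\|u-x^k\|^2>R_k$, multiply $\lambda$ by a factor in $[\sigma_1,\sigma_2]$ and return to Step 2.

Step 4. Put $x^{k+1}=u$ and $\lambda_k=\lambda$.

**Remark 2.1** BBIHTA is the instance of Algorithm 2.1 with the following two choices. Neither plays a role in our proofs.

(i) For $k\ge1$, Step 1 takes the projection onto $[\lambda_{\min},\lambda_{\max}]$ of $s^T(\nabla f(x^k)-\nabla f(x^{k-1}))/s^Ts$, where $s=x^k-x^{k-1}$.

(ii) Step 2 uses the formula of [13]. It amounts to minimizing $(t-y)^2+\alpha|t|^{1/2}$ over $t$ for each component $y$ of $x^k-\nabla f(x^k)/\lambda$, with $\alpha=2\rho/\lambda$. A minimizer is $t=0$ if $|y|\le\frac32(\alpha/2)^{2/3}$, and otherwise

$$t=\frac{2y}3\Big(1+\cos\frac{2(\pi-h)}3\Big),\qquad h=\arccos\Big(\frac\alpha8\Big(\frac{|y|}3\Big)^{-3/2}\Big).$$

For completeness we check this. By symmetry let $y\ge0$, so that we may take $t=v^2$ with $v\ge0$ and minimize $p(v)=v^4-2yv^2+\alpha v$. The threshold follows from $\min_{v>0}(v^2+\alpha/v)=3(\alpha/2)^{2/3}$. Above the threshold, the substitution $v=2(y/3)^{1/2}\cos\theta$ turns $p'(v)=0$ into $\cos3\theta=-\cos h$. The positive roots correspond to $\theta=(\pi\pm h)/3$. As $p'(0)>0$, the minimizer is the larger root, and its square is the stated $t$.

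Differentiating $Q_{\lambda_k}(\cdot\,;x^k)$ in a nonzero coordinate of its minimizer gives

$$\nabla_if(x^k)+\lambda_k(x_i^{k+1}-x_i^k)+\frac{\rho\operatorname{sgn}(x_i^{k+1})}{2|x_i^{k+1}|^{1/2}}=0\qquad\text{whenever }x_i^{k+1}\ne0. \tag{2.3}$$

In particular, $x^{k+1}=x^k$ would imply $\Psi(x^k)=0$, so the quotient in Remark 2.1(i) is well defined. Also, (1.3) alone implies

$$R_{k+1}\le\max\{R_k,F(x^{k+1})\}=R_k. \tag{2.4}$$

The next proposition is standard. Put $\Delta=F(x^0)-L_{\rm low}$ and $\Lambda=\max\{\lambda_{\max},\sigma_2(L_f+2\gamma)\}$.

**Proposition 2.1** *Under (1.2), each line search in Algorithm 2.1 is finite, $\lambda_k\le\Lambda$, and $\rho\|x^k\|_{1/2}^{1/2}\le\Delta$. In particular, the iterates are bounded.*

*Proof* Integrating $\nabla f$ along a segment gives the descent lemma

$$f(u)\le f(x)+\nabla f(x)^T(u-x)+\frac{L_f}2\|u-x\|^2. \tag{2.5}$$

Thus every trial point $u$ satisfies

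$$F(u)+\frac{\lambda-L_f}2\|u-x^k\|^2\le Q_\lambda(u;x^k)\le Q_\lambda(x^k;x^k)=F(x^k)\le R_k.$$

So only values $\lambda<L_f+2\gamma$ can be rejected, which proves the first two claims. By (2.4), $F(x^k)\le R_k\le R_0=F(x^0)$, which proves the third. □

## 3 The Convergence of the Algorithm

The following lemma contains the new argument. It does not depend on how the iterates are produced.

**Lemma 3.1** *Let $F:R^n\to R$ be any continuous function, and let $\{x^k\}$ be a bounded infinite sequence satisfying (1.3). Then $x^{k+1}-x^k\to0$.*

*Proof* By (2.4) and boundedness, $R_k$ decreases to a finite limit $R$. Every subsequence has a further subsequence along which $x^{k+j}\to z^j$ for $j=0,1,\dots,M+1$. It suffices to show that $z^1=z^0$.

Taking limits in (1.3) and in the definition of $R_{k+M+1}$ gives

$$F(z^j)+\gamma\|z^j-z^{j-1}\|^2\ \le\ R\ =\max_{1\le i\le M+1}F(z^i),\qquad j=1,\dots,M+1. \tag{3.1}$$

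Let $j\ge1$ be the first index with $F(z^j)=R$. By (3.1), $z^{j-1}=z^j$, so $F(z^{j-1})=R$ as well. Hence $j=1$ and $z^1=z^0$. □

The main theorem of [12] now follows.

**Theorem 3.1** *Assume (1.2). Either Algorithm 2.1 stops at an iterate $x^k$ with $\Psi(x^k)=0$, or it generates a bounded infinite sequence, every accumulation point $\bar x$ of which satisfies $\Psi(\bar x)=0$.*

*Proof* Suppose that the algorithm does not stop, and let $x^k\to\bar x$ along a subsequence. By Proposition 2.1 and Lemma 3.1, $x^{k+1}\to\bar x$ and $\lambda_k(x^{k+1}-x^k)\to0$ along this subsequence. If $\bar x_i\ne0$, then (2.3) applies for all large $k$ in the subsequence, and its limit is (2.2) at $\bar x$. □

**Remark 3.1** Lemma 3.1 uses strictly less information than (1.4), which can fail under its hypotheses. Take $n=1$, $F(x)=x$, $M=2$ and $\gamma=1/5$, and let $\{x^k\}$ consist of the successive triples

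$$1/p,\quad -1/\sqrt p,\quad -1/p,\qquad p=1,2,\dots.$$

Then $R_k=1/p$ throughout the $p$th triple, and (1.3) reduces to the valid inequalities

$$\gamma(p^{-1}+p^{-1/2})\le1,\qquad \gamma(p^{-1/2}-p^{-1})^2\le 2/p,\qquad \gamma(2p+1)^2\le p(p+1).$$

The first step in each triple has squared length at least $1/p$, whereas (1.4) would make the squared steps summable.

The other two convergence results of [12], Theorems 3.2 and 3.3 there, are properties of stationary points. Both apply to every accumulation point of Algorithm 2.1, and to its last iterate if it stops.

**Theorem 3.2** *Let $f$ be twice continuously differentiable, let $\Psi(\bar x)=0$, and put $I=\{i:\bar x_i\ne0\}$. Suppose that $I$ is empty, or that the smallest eigenvalue of the principal submatrix $\nabla^2_{II}f(\bar x)$ exceeds $\frac\rho4\max_{i\in I}|\bar x_i|^{-3/2}$. Then $\bar x$ is a strict local minimizer of (1.1).*

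*Proof* Let $P$ be the orthogonal projection onto $E=\{x:x_i=0\text{ for }i\notin I\}$. The restriction of $F$ to $E$ is twice continuously differentiable near $\bar x$. Its gradient at $\bar x$ vanishes by (2.2), and its Hessian

$$\nabla^2_{II}f(\bar x)-\frac\rho4\operatorname{diag}\big(|\bar x_i|^{-3/2}\big)_{i\in I}$$

is positive definite. So $\bar x$ is a strict local minimizer on $E$; this is trivial if $I$ is empty.

Let $B$ bound $\|\nabla f\|_\infty$ on a ball centered at $\bar x$. If $x$ lies in this ball, so does $Px$, and

$$F(x)-F(Px)\ge\sum_{i\notin I}\big(\rho|x_i|^{1/2}-B|x_i|\big).$$

For $x$ close to $\bar x$, the sum is positive unless $x=Px$. Hence $F(x)>F(\bar x)$ for all nearby $x\ne\bar x$. □

The next proof uses the lower bound on nonzero entries from [2, 9], which we rederive.

**Theorem 3.3** *Assume (1.2). If $\Psi(\bar x)=0$ and $F(\bar x)\le F(x^0)$, then the number of nonzero entries of $\bar x$ satisfies $\|\bar x\|_0\le\sqrt{L_f(2\Delta)^3}/\rho^2$.*

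*Proof* Taking $x=\bar x$ and $u=\bar x-\nabla f(\bar x)/L_f$ in (2.5) gives $\|\nabla f(\bar x)\|^2\le2L_f\Delta$. By (2.2), each nonzero entry therefore satisfies $\rho\le2|\bar x_i|^{1/2}\sqrt{2L_f\Delta}$. Sum over these entries and use $\|\bar x\|_{1/2}^{1/2}\le\Delta/\rho$. □

## 4 Complexity of the Algorithm

The arguments of this section are condensed versions of those in [12, Sect. 4]. Let $\beta>0$ be a bound on all $|x_i^k|$. By Proposition 2.1, any positive $\beta\ge(\Delta/\rho)^2$ will do. Put $C=2\beta^{1/2}(\Lambda+L_f)$ and $F^*=\inf F$.

**Lemma 4.1** *Under (1.2), the iterates of Algorithm 2.1 satisfy $\|\Psi(x^{k+1})\|\le C\|x^{k+1}-x^k\|$.*

*Proof* By (2.3),

$$G_i(x^{k+1})=2|x_i^{k+1}|^{1/2}\big(\nabla_if(x^{k+1})-\nabla_if(x^k)-\lambda_k(x_i^{k+1}-x_i^k)\big),$$

where both sides are zero if $x_i^{k+1}=0$. Now apply (2.1), (1.2) and $\lambda_k\le\Lambda$. □

**Theorem 4.1** *Assume (1.2), let $\varepsilon>0$, and put*

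$$N=\Big\lfloor\frac{C^2(F(x^0)-F^*)}{\gamma\varepsilon^2}\Big\rfloor+1.$$

*Then Algorithm 2.1 produces an iterate with $\|\Psi(x^k)\|\le\varepsilon$ and $k\le(M+1)N$.*

*Proof* Suppose not, and put $\delta=\gamma\varepsilon^2/C^2$. The algorithm then performs at least $(M+1)N$ iterations. By (1.3) and Lemma 4.1, $F(x^j)\le R_{j-1}-\delta$ for $1\le j\le(M+1)N$. Taking the maximum over $k+1\le j\le k+M+1$ and using (2.4), we get $R_{k+M+1}\le R_k-\delta$ for $0\le k\le(M+1)(N-1)$. Thus

$$F^*\le R_{(M+1)N}\le F(x^0)-N\delta<F^*,$$

a contradiction. □

This is the $O(\varepsilon^{-2})$ bound of [12, Theorem 4.1]. The alternative outcome allowed there, an $\varepsilon$ global minimizer, is not needed.

## 5 Final Remarks

The nonmonotone line search costs only one step beyond the familiar monotone analysis: the choice of the first maximizing index in (3.1). Lemma 3.1 applies equally to any other method with bounded iterates that satisfies (1.3) for a continuous objective.

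The lemma gives no rate for the steps, so (1.4) remains the appropriate tool when their summability is wanted. We have not treated the discontinuous objectives of [5, 8, 10] or convergence of the whole sequence. For numerical results on BBIHTA we refer to [12].
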